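# Negative curvature and the sharp iteration complexity of a modified Dai–Kou conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faramarzi and Amini proved that their MDK conjugate gradient method with a Wolfe line search satisfies $\liminf\|g_k\|=0$. We determine how the number of iterations of the same method depends on the negative curvature of the objective. Let $f$ have an $L$-Lipschitz gradient, let $f+\frac{\ell}{2}\|\cdot\|^2$ be convex with $0<\ell\le L$, and let $\Delta$ and $D$ bound the initial optimality gap and the diameter of the initial level set. Put $F=L\epsilon^{-2}\min\{\Delta,\epsilon D+\ell D^2\}$ and $\Lambda=1+\frac12\ln(L/\ell)$. We show that $\|g_k\|\le\epsilon$ is reached within
$$O\Big(F\Big(1+\frac{D\sqrt{L\ell}}{\epsilon\,\Lambda}\Big)\Big)$$
iterations. This bound, including the logarithm, is attained up to a constant factor if the dimension is unrestricted, the Armijo parameter is at most $1/4$, and $F/\Lambda$ exceeds an absolute constant. The analysis also gives the rate $O(LD^2/k)$ for convex functions and the rate $(1-c\mu/L)^k$ for $\mu$-strongly convex functions.

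**Keywords:** Conjugate gradient methods, Modified secant condition, Weak convexity, Worst-case complexity.

**AMS Subject Classification:** 90C30, 90C60, 65K05.

## 1 Introduction

Consider the problem
$$\min f(x),\qquad x\in\mathbb R^n,\tag{1}$$
where $f$ has a continuous gradient $g$. A conjugate gradient (CG) method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$
We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and use the Euclidean norm. The Polak–Ribière–Polyak (PRP) parameter [10] and the Dai–Kou parameter [2] are
$$\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{DK}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}-\frac{\|y_{k-1}\|^2\,g_k^Td_{k-1}}{(d_{k-1}^Ty_{k-1})^2}.$$

The modified secant equations of Zhang and Xu [15] and Yabe and Takano [14] add function values to $y_{k-1}$. Their safeguarded form uses
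$$z_{k-1}=y_{k-1}+\psi_k\frac{\max\{0,\theta_{k-1}\}}{s_{k-1}^Tv_{k-1}}v_{k-1},\qquad \theta_{k-1}=6(f_{k-1}-f_k)+3(g_{k-1}+g_k)^Ts_{k-1},\tag{3}$$
where $\psi_k\ge0$ and $s_{k-1}^Tv_{k-1}\neq0$. Faramarzi and Amini [5] proposed
$$\beta_k^{MDK}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Tz_{k-1}}-\frac{\|y_{k-1}\|^2\,g_k^Td_{k-1}}{(d_{k-1}^Tz_{k-1})^2},\qquad \beta_k^{MDK+}=\max\{0,\beta_k^{MDK}\},\tag{4}$$
together with the Wolfe conditions
$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\delta\le\sigma<1.\tag{5}$$
Their main result [5, Theorem 3] states that $\beta_k^{MDK+}$ gives $\liminf\|g_k\|=0$ if the level set is bounded, $g$ is Lipschitz continuous near it, and $\{\psi_k\}$ is bounded. Like the nonconvex results in [2, 7], it rests on the contradiction argument of Gilbert and Nocedal [6] and states no rate.

Nonconvex complexity bounds are known for CG methods with added restart tests; see [1, 9]. For PRP with exact line searches on $\mu$-strongly convex functions, Das Gupta et al. [3] obtained the factor $\big(\frac{1-q^2}{1+q^2}\big)^2$ per iteration, where $q=\mu/L$. Diao [4] constructed a function with unbounded level sets on which the Hestenes–Stiefel iterates escape to infinity with $\|g_k\|=1$. For the gradient method, Rotaru et al. [12] found tight rates when the curvature lies in $[-\ell,L]$. There, $\ell\in[0,L]$ affects only the constant in the bound $O(L\Delta/\epsilon^2)$.

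We show that the lower curvature has a much larger effect on the MDK method. With $L,\ell,\Delta,D$ as in Assumption 1 below, set
$$\lambda=\sqrt{\ell/L},\quad \Lambda=1+\ln\frac1\lambda,\quad R=\frac{LD}{\epsilon},\quad F=\min\Big\{\frac{L\Delta}{\epsilon^2},\,R+\lambda^2R^2\Big\},\tag{6}$$
with $\lambda/\Lambda=0$ if $\ell=0$. Note that $\lambda\Lambda\le1$ for $\ell>0$. Our main result (Theorem 2) bounds the number of iterations needed to reach $\|g_k\|\le\epsilon$ by
$$C(\delta,\sigma)\,F\,(1+\lambda R/\Lambda).$$
Theorem 3 gives a matching lower bound for $\delta\le\frac14$ and $F\ge C\Lambda$, in a dimension depending on the parameters. In this range, the worst case departs from the order $F$ when $\epsilon$ falls below about $D\sqrt{L\ell}/\Lambda$. Theorem 1 treats convex functions. For PRP with exact line searches it gives $(1-q)^k$, which improves the iteration count following from [3] from order $q^{-2}$ to order $q^{-1}$.

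Section 2 states the algorithm and an angle inequality. Section 3 contains the upper bounds, Section 4 the lower bounds, and Section 5 some closing remarks.

## 2 The algorithm

We assume $g_k\ne0$, since otherwise the method has found a stationary point. Define
$$u_k=\frac{d_k}{\|d_k\|},\qquad c_k=-\frac{g_k^Tu_k}{\|g_k\|},\qquad a_k=-g_k^Ts_k .$$
In particular, $c_0=1$. Inequality (7) below is [5, Lemma 1]. For exact line searches, estimates of the type (8) go back to Polak and Ribière [10].

**Lemma 1.** *Let $d_{k-1}$ be a descent direction, let $\alpha_{k-1}>0$ satisfy the second condition in (5), and let $\beta_k\in\{0,\beta_k^{MDK}\}$. Then*
$$g_k^Td_k\le-\tfrac34\|g_k\|^2,\tag{7}$$
$$\frac{c_{k-1}}{c_k}\le\frac{\|y_{k-1}\|}{\chi\|g_{k-1}\|},\qquad \chi=\frac{1-\sigma}{4}.\tag{8}$$
*If $g_k^Td_{k-1}=0$, then (8) holds with $\chi=1$.*

*Proof.* Write $g=g_k$ and omit the index $k-1$ from $u,y,z$. By (3) and (5),
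$$u^Tz\ge u^Ty\ge(1-\sigma)c_{k-1}\|g_{k-1}\|>0.$$
Put $m=\|y\|/u^Ty\ge1$. For (8), it suffices to show $c_k\ge1/(4m)$. If $g^Tu=0$, then $u^Ty=c_{k-1}\|g_{k-1}\|$, and the last assertion follows from $c_k\ge1/m$. All claims are clear for $\beta_k=0$.

Otherwise, let $\bar y=y/u^Tz$ and $t=\|\bar y\|\,|g^Tu|/\|g\|$. Then $\|\bar y\|\le m$ and
$$d_k=-g+(g^T\bar y-\|\bar y\|^2g^Tu)u.$$
Consequently,
$$-g^Td_k\ge(1-t+t^2)\|g\|^2,\qquad \|d_k\|\le m(2+t)\|g\|.$$
Since $1-t+t^2\ge\max\{\frac34,\frac{2+t}{4}\}$, we obtain (7) and (8). If $g^Tu=0$, then $-g^Td_k=\|g\|^2$, and Bessel's inequality gives
$$\|d_k\|^2\le\|g\|^2+(g^Ty)^2/(u^Ty)^2\le m^2\|g\|^2.$$
Thus $c_k\ge1/m$. $\square$

By induction, the directions of the following algorithm are well defined.

**Algorithm 1 (MDK algorithm [5]).**

- **Input.** Choose $x_0$ and $\epsilon>0$, and set $k=0$.
- **Step 1.** Stop if $\|g_k\|\le\epsilon$.
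- **Step 2.** Compute $d_k$ from (2) with $\beta_k=\beta_k^{MDK+}$ and any $\psi_k\ge0$.
- **Step 3.** Choose any $\alpha_k>0$ satisfying (5), update $x_k$, increase $k$, and return to Step 1.

## 3 Global convergence properties

**Assumption 1.**

- **(A1)** The level set $\{x: f(x)\le f_0\}$ has diameter at most $D$, and $f_0-f_*\le\Delta$, where $f_*=\min f$.
- **(A2)** The gradient is $L$-Lipschitz on $\mathbb R^n$.
- **(A3)** The function $f+\frac\ell2\|\cdot\|^2$ is convex, where $0\le\ell\le L$.

Condition (A2) implies (A3) with $\ell=L$, so (A3) excludes no function. Remark 2 treats the local form of (A2) used in [5].

We use the following standard inequality [8, Theorem 2.1.5]. If $\phi$ is convex with an $L'$-Lipschitz gradient, then
$$\|\nabla\phi(x')-\nabla\phi(x)\|^2\le2L'\big(\phi(x')-\phi(x)-\nabla\phi(x)^T(x'-x)\big).\tag{9}$$

Set
$$r_k=\frac{c_k}{c_{k+1}},\qquad T_k=\frac{L\|s_k\|}{\|g_k\|},\qquad A_k=c_kT_k=\frac{La_k}{\|g_k\|^2},\qquad M=\frac{12}{1-\sigma}.$$
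Since $\prod_{k<N}r_k=1/c_N\ge1$, the arithmetic–geometric mean inequality gives
$$\sum_{k<N}r_k\ge N,\qquad \sum_{k<N}r_k^2\ge N.\tag{10}$$
This use of a product is in the spirit of Powell's analysis of the BFGS method [11].

**Lemma 2.** *Under Assumption 1, Algorithm 1 satisfies*
$$r_k\le M(\sqrt{A_k}+\lambda T_k),\tag{11}$$
$$\ln r_k\le M^2A_k\quad\text{if }c_k\ge\lambda,\tag{12}$$
$$\|u_k-u_{k-1}\|\le\tfrac83c_k.\tag{13}$$

*Proof.* Apply (9) to $f+\frac\ell2\|\cdot\|^2$ with $L'=2L$. As $f_{k+1}\le f_k$, we get
$$\|y_k+\ell s_k\|^2\le4L\big(a_k+\tfrac\ell2\|s_k\|^2\big).$$
Hence $\|y_k\|\le2\sqrt{La_k}+3\lambda L\|s_k\|$, and (8) gives (11).

If $c_k\ge\lambda$, then $\lambda T_k\le A_k$. Using $M\sqrt{A_k}\le1+M^2A_k/4$, we obtain
$$\ln r_k\le r_k-1\le(M^2/4+M)A_k\le M^2A_k.$$

The argument for (13) is from [6]. Since $\beta_k\ge0$, we have $u_k-tu_{k-1}=-g_k/\|d_k\|$ for some $t\ge0$. Thus $|1-t|\le\|g_k\|/\|d_k\|$ and $\|u_k-u_{k-1}\|\le2\|g_k\|/\|d_k\|$. By (7), this is at most $\frac83c_k$. $\square$

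We first consider convex functions.

**Theorem 1.** *Let Assumption 1 hold with $\ell=0$. Consider (2) and (5) with $\beta_k\in\{0,\beta_k^{MDK}\}$, and put $\eta=\delta(1-\sigma)^2/16$. Then, for $N\ge1$,*
$$f_N-f_*\le\frac{2LD^2}{\eta N}.$$
*If $f$ is $\mu$-strongly convex, then*
$$f_N-f_*\le(1-\eta\mu/L)^N(f_0-f_*).$$
*With exact line searches in place of (5), both bounds hold with $\eta=1$.*

*Proof.* By (9) and (5), $\|y_k\|^2\le2La_k\le2L(f_k-f_{k+1})/\delta$. For an exact search, (9) with $x=x_{k+1}$ and $x'=x_k$ gives $\|y_k\|^2\le2L(f_k-f_{k+1})$. Write $\Delta_k=f_k-f_*$. In both cases, (8) and (10) yield
$$\sum_{k<N}\frac{\Delta_k-\Delta_{k+1}}{\|g_k\|^2}\ge\frac{\eta N}{2L}.$$
Convexity gives $\|g_k\|\ge\Delta_k/D$, so the $k$th term is at most $D^2(1/\Delta_{k+1}-1/\Delta_k)$. This proves the first bound.

Strong convexity gives $\|g_k\|^2\ge2\mu\Delta_k$. The arithmetic mean of the ratios $\Delta_{k+1}/\Delta_k$ is therefore at most $1-\eta\mu/L$, and so is their geometric mean. $\square$

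**Remark 1.** Exact searches with $\psi_k=0$ and $\beta_k=\beta_k^{MDK}$ give the PRP method. Theorem 1 of [5] uses $\theta_{k-1}$ in (3) without its positive part, and requires $0\le\psi_k\le\bar\rho<\mu/(3L)$. For convex $f$ we have $\theta_{k-1}\ge-3s_{k-1}^Ty_{k-1}$, so this variant satisfies $u^Tz\ge(1-3\bar\rho)u^Ty$. Our proofs then apply for every $\bar\rho<1/3$, with $\chi$ multiplied by $1-3\bar\rho$ and $\eta$ by $(1-3\bar\rho)^2$.

We now prove the main result.

**Theorem 2.** *Let Assumption 1 hold, and let the iterates of Algorithm 1 satisfy $\|g_k\|>\epsilon$ for $0\le k\le N$. Then*
$$N\le\frac{2056M^3}{\delta}\,F\Big(1+\frac{\lambda R}{\Lambda}\Big).\tag{14}$$
*If $\ell=0$, or if $F\le\frac{\delta}{2M^2}\ln\frac1\lambda$, then $N\le4M^2F/\delta$.*

*Proof.* We may assume $N\ge1$. Put $A=\sum_{k<N}A_k$.

*Step 1: a bound for $A$.* By (A1) and (A3), $f_*\ge f_k-D\|g_k\|-\ell D^2/2$. Hence $\|g_k\|\ge\Gamma(f_k-f_*)$, where
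$$\Gamma(t)=\max\{\epsilon,\,t/D-\ell D/2\}$$
is nondecreasing. The first condition in (5) gives
$$A\le\frac L\delta\int_0^\Delta\frac{dt}{\Gamma(t)^2}\le\frac{L}{\delta\epsilon^2}\min\Big\{\Delta,\,2\epsilon D+\frac{\ell D^2}2\Big\}\le\frac{2F}{\delta}.\tag{15}$$

*Step 2: reduction to small cosines.* Combine (10) and (11) with $M\sqrt{A_k}\le\frac12+\frac12M^2A_k$. Since $\lambda T_k\le A_k$ when $c_k\ge\lambda$, we find
$$N\le2M^2A+\frac{2M\lambda L}{\epsilon}\sum_{k<N,\ c_k<\lambda}\|s_k\|.\tag{16}$$
The last sum is empty if $\ell=0$. If it is nonempty and $j$ is its first index, then (12) and (15) give
$$\ln\frac1\lambda<\ln\frac1{c_j}=\sum_{k<j}\ln r_k\le\frac{2M^2F}\delta.$$
This proves the second assertion. Assume from now on that $\lambda>0$.

*Step 3: a logarithmic weight.* For $0<c\le1$, define
$$w(c)=\min\Big\{1,\frac{1+\ln(1/c)}{\Lambda}\Big\},\qquad \varphi(c)=c\,w(c),\qquad w_k=w(c_k).$$
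If $c_k<\lambda$, then $w_k=1\ge w_{k+1}$. Otherwise, (12) gives $w_{k+1}-w_k\le M^2A_k/\Lambda$. Since $w_0$ is the minimum of $w$, the total decrease of $w_0,\dots,w_{N-1}$ does not exceed its total increase. Therefore
$$\sum_{k=1}^{N-1}|w_k-w_{k-1}|\le\frac{2M^2A}{\Lambda}.\tag{17}$$

The function $\varphi$ is nondecreasing, and
$$\varphi(c)\le\min\{c,1/\Lambda\},\qquad \varphi(c/4)\le\tfrac{1+\ln4}{4}\varphi(c)\le\tfrac23\varphi(c).$$
By (11), at least one of the following cases occurs for each $k<N$.

- If $r_k\le\frac14$, then $\varphi(c_k)\le\frac23\varphi(c_{k+1})$.
- If $M\sqrt{A_k}\ge\frac18$, then $\varphi(c_k)\le1/\Lambda\le64M^2A_k/\Lambda$.
- If $M\lambda T_k\ge\frac18$, then $\varphi(c_k)\le A_k/T_k\le8M\lambda A_k\le8MA_k/\Lambda$.

Thus $\varphi(c_k)\le\frac23\varphi(c_{k+1})+64M^2A_k/\Lambda$ in every case. Summing and using $\varphi(c_N)\le\varphi(c_0)$, we obtain
$$\sum_{k<N}w_kc_k\le\frac{192M^2A}{\Lambda}.\tag{18}$$

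*Step 4: the weighted length of the path.* Summation by parts gives
$$\sum_{k<N}w_k\|s_k\|=w_0u_0^T(x_N-x_0)+\sum_{k=1}^{N-1}(w_ku_k-w_{k-1}u_{k-1})^T(x_N-x_k).$$
By (A1), (13), (17), (18) and $c_0=1$, the right side is at most
$$D\Big(\sum_{k=1}^{N-1}|w_k-w_{k-1}|+\frac83\sum_{k<N}w_kc_k\Big)\le\frac{514M^2DA}{\Lambda}.$$
This bounds the sum in (16). Hence $N\le1028M^3A(1+\lambda R/\Lambda)$, and (15) gives (14). $\square$

**Remark 2.** Suppose only that (A1) holds and that $g$ is $L$-Lipschitz on the level set. Then $\|y_k\|\le L\|s_k\|$ gives (11) with $\lambda=1$, and (5) gives $A\le L\Delta/(\delta\epsilon^2)$. Thus (14) holds with $\lambda=\Lambda=1$ and with $F$ replaced by $L\Delta/\epsilon^2$. In particular, [5, Theorem 3] follows, without an upper bound on $\psi_k$.

## 4 Worst-case examples

In this section, $c$ and $C$ denote positive absolute constants whose values may change.

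**Theorem 3.** *Let $\delta\le\frac14$, and let $\sigma\in[\delta,1)$ and $\psi_k\ge0$ be arbitrary. Let $L,\Delta,D,\epsilon>0$ and $0\le\ell\le L$ satisfy $F\ge C$. Then, in some dimension, there are a function satisfying Assumption 1 and a run of Algorithm 1 with $\|g_k\|>\epsilon$ for $0\le k\le N$, where $N\ge cF$. If also $\ell>0$ and $F\ge C\Lambda$, they can be chosen so that*
$$N\ge cF(1+\lambda R/\Lambda).$$
*These runs satisfy $g_{k+1}^Td_k=0$ for $k<N$, so the strong Wolfe conditions hold as well.*

### 4.1 From data to a function

We prescribe points, gradients and values, and then interpolate them. Suppose that each $s_k$ is a positive multiple of the PRP direction, that $\beta_k^{PRP}\ge0$, and that
$$g_{k+1}^Ts_k=0,\qquad a_k/4\le f_k-f_{k+1}\le a_k/2.\tag{19}$$
Then (5) holds, $\theta_k\le0$, and $\beta_k^{MDK+}=\beta_k^{PRP}$. Such data therefore form a run of Algorithm 1.

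To start a run, we use the following observation. If $g_1^Tq_0=0$ and $\beta>0$, then the choice
$$g_0=-\frac{\|g_1\|^2}{\beta\|q_0\|^2}\,q_0\tag{20}$$
makes $d_0$ a positive multiple of $q_0$, and gives $\beta_1^{PRP}>0$ and $d_1=-g_1+\beta q_0$.

For any data, write $B_{ij}=f_j-f_i-g_i^T(x_j-x_i)$. The next lemma is a variant of the interpolation theorems in [12, 13] that also controls the level sets.

**Lemma 3.** *Let $0\le\lambda\le1$ and $0<\tau\le\frac18$. Suppose that a bounded family $(x_i,g_i,f_i)$ satisfies*
$$B_{ij}+\lambda^2\|x_j-x_i\|^2\ge\tau\|g_j-g_i\|^2\quad\text{for all }i,j.$$
*Then it is interpolated by a function $f$ with a $(1/\tau)$-Lipschitz gradient such that $f+4\lambda^2\|\cdot\|^2$ is convex and*
$$f(x)\ge f_-+\tfrac12\max\{0,\|x\|-R_+\}^2,$$
*where $f_-=\inf_i(f_i-\frac\tau2\|g_i\|^2)$ and $R_+=\sup_i\|x_i-\tau g_i\|$.*

*Proof.* Put $\bar x_i=x_i-\tau g_i$ and
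$$Q_i(v)=f_i-\tfrac\tau2\|g_i\|^2+g_i^T(v-\bar x_i)-2\lambda^2\|v-\bar x_i\|^2.$$
Since $2\|\bar x_j-\bar x_i\|^2\ge\|x_j-x_i\|^2-2\tau^2\|g_j-g_i\|^2$, the hypothesis gives
$$Q_j(\bar x_j)-Q_i(\bar x_j)=B_{ij}-\tfrac\tau2\|g_j-g_i\|^2+2\lambda^2\|\bar x_j-\bar x_i\|^2\ge0.$$
Let $Q(v)$ be the supremum of all $Q_i(v)$ and of $f_-+\max\{0,\|v\|-R_+\}^2$. Then $Q(\bar x_i)=Q_i(\bar x_i)$, and $Q+2\lambda^2\|\cdot\|^2$ is finite and convex. Define
$$f(x)=\min_v\big\{Q(v)+\|x-v\|^2/(2\tau)\big\}.$$

The function $f-\|\cdot\|^2/(2\tau)$ is concave. The quadratic form $4\lambda^2\|x\|^2+\|x-v\|^2/(2\tau)-2\lambda^2\|v\|^2$ is nonnegative, hence jointly convex. So $f+4\lambda^2\|\cdot\|^2$ is convex. As $8\lambda^2\le1/\tau$, it follows that $f$ has a $(1/\tau)$-Lipschitz gradient.

The point $\bar x_i$ minimizes $Q_i(v)+\|x_i-v\|^2/(2\tau)$, so it also attains the minimum defining $f(x_i)$. This gives $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$. The lower bound on $f$ follows from the last function in the supremum and the triangle inequality. $\square$

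### 4.2 A convex example

**Lemma 4.** *For every sufficiently small $\mu>0$, there is a $\mu$-strongly convex function on $\mathbb R^3$, with a $C$-Lipschitz gradient and minimum value $0$, and a run satisfying (19) such that*
$$\|g_k\|\ge cr^k,\qquad cr^{2k}/\mu\le f_k\le Cr^{2k}/\mu\qquad(k\ge0),$$
*where $1-3\mu\le r<1$.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Let $\zeta=e^{2\pi\mathrm i/5}$ and $t=\operatorname{Re}\zeta$. For $r<1$ close to $1$, define $b$, $m>0$, $\mu$ and $X$ by
$$b=\frac r{2+2t-r},\quad m^2=\frac{(1-b)(b-t)}{|1-b\bar\zeta|^2},\quad \mu=(1-b)(1-r),\quad X=\frac1{(1-b\bar\zeta)(1-r\zeta)}.$$
All limits below are taken as $r\to1$. We have
$$b\to2t=0.618\ldots,\quad 1-b\bar\zeta\to e^{\mathrm i\pi/5},\quad \frac{m^2}{1-b}\to t,\quad X\to X_*=\frac{e^{\mathrm i\pi/10}}{2\sin(\pi/5)}.$$
In particular, $\mu$ takes all small positive values, and $1-r\le3\mu$. Set
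$$x_k=r^k(m/\mu,\,X\zeta^k),\qquad \hat g_k=r^k(m,\zeta^k),\qquad \hat f_k=\tfrac12\hat g_k^Tx_k.$$
Then
$$s_k=-r^k\Big(\frac m{1-b},\frac{\zeta^k}{1-b\bar\zeta}\Big),\qquad s_{k+1}=-\hat g_{k+1}+rb\,s_k.$$
The definition of $m$ gives $\hat g_{k+1}^Ts_k=0$. Since $1+m^2=(1+b)(1-t)/|1-b\bar\zeta|^2$, the PRP parameter of the sequence $\hat g_k$ is
$$r^2-r\,\frac{m^2+t}{m^2+1}=r^2-r\,\frac{b(1+2t-b)}{1+b}=rb.$$

Take $g_k=\hat g_k$ and $f_k=\hat f_k$ for $k\ge1$. Define $g_0$ by (20) with $q_0=s_0$ and $\beta=rb$, and let $f_0=\hat f_0+\frac15$. Then $g_0+s_0\to0$. For $k\ge1$, the ratio $(f_k-f_{k+1})/a_k$ is independent of $k$ and tends to $0.276\ldots$. Also, $f_0-f_1\to0.509\ldots$ and $a_0\to1.809\ldots$. Thus (19) holds.

Subtract the values and gradients of $\frac\mu2\|x\|^2$ from the data, and mark the results with a tilde. Put $Z=(1-\mu\bar X)X$, so that $Z\to X_*$. For $i,j\ge1$,
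$$\tilde B_{ij}=\tfrac12(r^i-r^j)^2\operatorname{Re}Z+r^{i+j}\operatorname{Re}\big(Z(1-\zeta^{j-i})\big),$$
$$\|\tilde g_j-\tilde g_i\|^2=|1-\mu X|^2\big((r^i-r^j)^2+r^{i+j}|1-\zeta^{j-i}|^2\big).$$
As $|\arg X_*|<\pi/5$, we obtain $\tilde B_{ij}\ge c\|\tilde g_j-\tilde g_i\|^2$. The same calculation gives $\tilde B_{i0}\ge\frac15$ for $i\ge1$. Moreover, $\tilde B_{01}\to1.3$.

For $j\ge2$, the first coordinate contributes at least $2m^2b/(1-b)^2-o(1)=1-o(1)$ to $\tilde g_0^T(x_0-x_j)$. The complex coordinate contributes at least $\frac12-|X_*|-o(1)$. Since $\tilde f_j\ge0$, we have, uniformly in $j\ge2$,
$$\tilde B_{0j}\ge\tfrac32-|X_*|-\tfrac12\operatorname{Re}X_*-\tfrac15-o(1)>0.04 .$$
The gradients are bounded by $C$, so Lemma 3 applies with $\lambda=0$ and an absolute $\tau$. Adding back $\frac\mu2\|x\|^2$ gives the required function. Its minimum is $0$, because $x_k$, $g_k$ and $f_k$ tend to $0$ as $k\to\infty$. $\square$

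In this example the level set has diameter at most $2\sqrt{2f_0/\mu}\le C/\mu$, and $\|g_k\|\ge c$ for $k\le1/\mu$. For $\delta\le\frac14$, it also shows that neither the order $LD^2/N$ nor the dependence on $L/\mu$ in Theorem 1 can be improved.

### 4.3 A nonconvex example

The run consists of almost straight passes along the edges of a polygonal path. The cosines $c_k$ decay geometrically along a pass, as on the escaping orbit in [4]. Each pass takes about $\lambda R$ iterations, lowers $f$ by only $O(\Lambda)$, and ends with $\beta_k=0$. We first construct one pass. From now on, $b=7/6$.

**Lemma 5.** *Let $0<\lambda\le1$, let $K\ge3$ be an integer, and let $K/\lambda\le R\le b^K$. In some Euclidean space there are points $X_0=0,X_1,\dots,X_{K+1}=S$, values $f_0,\dots,f_{K+1}$, gradients $g_0,\dots,g_K$ and a vector $e^*$ with the following properties. Here $\hat S=S/\|S\|$, $\kappa_i=-g_i^T\hat S$ and $W=\{S,e^*\}^\perp$.*

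- *(a) The steps are positive multiples of the PRP directions $d_0,\dots,d_K$, with $\beta_k>0$ and $g_k^Td_{k-1}=0$ for $1\le k\le K$. Also, $c\le\|g_k\|\le C$, $f_k-f_{k+1}=a_k/2$, and $h:=f_0-f_{K+1}\le C\Lambda$.*
- *(b) $B_{ij}+\lambda^2\|X_j-X_i\|^2\ge5$ for distinct $i,j\le K$.*
- *(c) $13R\le\|S\|\le CR$. For $k\le K$, we have $\|X_k\|\le CK/\lambda$, $|g_k^TX_k|\le C\Lambda$ and $\operatorname{dist}(X_k,[0,S])\le C\Lambda$.*
- *(d) $\kappa_i\ge-C\Lambda/R$ for all $i$, and $\kappa_0,\kappa_1\ge c$.*
- *(e) $1\le\|e^*\|\le C$, $S^Te^*=g_0^Te^*=0$, and $g_i^Te^*=1$ for $i\ge2$.*
- *(f) Let $w=g_0+\kappa_0\hat S\in W$. There is $w'\in W$ with $\|w'\|=\|w\|$, $d_K^Tw'=0$ and $g_K^Tw'=\|g_0\|^2$.*

*Proof.* Choose $\xi_{-1},\dots,\xi_K$ such that $\xi_i^T\xi_j$ equals $41,-8,12$ for $|i-j|=0,1,2$, respectively, and equals $0$ otherwise. By diagonal dominance, this matrix has all eigenvalues at least $1$, so such vectors exist. Let $e_1,\dots,e_5$ be orthonormal and orthogonal to all $\xi_j$. Define
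$$\bar g_k=e_1+\xi_k,\qquad q_k=6e_1+16b^ke_2-\sum_{j=-1}^kb^{k-j}\xi_j.$$
Then $q_k=-\bar g_k+bq_{k-1}$, $\|\bar g_k\|^2=42$ and $\bar g_k^T\bar g_{k-1}=-7$. The PRP parameter of the sequence $\bar g_k$ is thus $b$. For $i\ge1$ and $k\ge0$, direct calculation gives
$$\bar g_i^Tq_k=\begin{cases}6,&k\le i-3,\\-6,&k=i-2,\\0,&k=i-1,\\-42,&k=i,\ i+1.\end{cases}$$
Since $\bar g_i^T\bar g_k>0$ for $k\ge i+2$, the recurrence yields $\bar g_i^Tq_k\le-36b^{k-i}$ for all $k\ge i$.

Let $Y>0$ be a constant to be fixed in the last step, and put $\omega=42/(42+Y^2)$. Then $\omega Y\le4$. Apart from the upper bound on $\|g_K\|$, all estimates below are uniform in $Y$. Set
$$g_0=-\frac{36q_0}{\|q_0\|^2},\qquad g_k=\bar g_k\ \ (0<k<K),\qquad g_K=\bar g_K+Ye_3,$$
$$p_0=bq_0,\qquad p_k=q_k\ \ (0<k<K),\qquad p_K=\omega(q_K-Ye_3)+(1-\omega)q_{K-1}.$$
By (20) and $\beta_K=b+Y^2/42$, each $p_k$ is a positive multiple of $d_k$. We also have $g_k^Tp_k=-42$ and $g_k^Tp_{k-1}=0$. Next, $\|q_0\|^2\ge256$ gives
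$$q_0^Tq_k=b^k\Big(\|q_0\|^2-\sum_{j=1}^kb^{-j}\bar g_j^Tq_0\Big)\ge b^k(\|q_0\|^2-36)\ge b^{k-1}\|q_0\|^2.$$
As $36/b^2>26$, we conclude that
$$|g_i^Tp_k|\le7\quad(k<i),\qquad g_i^Tp_k\le-26b^{k-i}\quad(k\ge i).\tag{21}$$
Moreover, $13b^k\le e_2^Tp_k\le\|p_k\|\le Cb^k$.

Let $\gamma_k=\min\{1,1/(\lambda b^k)\}$ for $k<K$, and let $\gamma_K=Rb^{-K}\le1$. Define
$$X_{k+1}=X_k+\gamma_kp_k,\qquad f_{k+1}=f_k-21\gamma_k.$$
Since $\sum\gamma_k\le C\Lambda$, property (a) holds.

*Proof of (b).* We have
$$B_{ij}=\sum_{k=i}^{j-1}\gamma_k(-21-g_i^Tp_k)\quad(i<j),\qquad B_{ij}=\sum_{k=j}^{i-1}\gamma_k(21+g_i^Tp_k)\quad(j<i).$$
Let $k=\min\{i,j\}<K$. Then $B_{ij}\ge5\gamma_k$ by (21), and $\|X_j-X_i\|\ge13\gamma_kb^k$. Either $\gamma_k=1$ or $\lambda\gamma_kb^k=1$, which gives (b).

*Proof of (c) and (d).* The first three estimates in (c) follow from the bounds on $p_k$ and from (21). The identity
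$$q_k-b^{k-K}q_K=\sum_{j=k+1}^Kb^{k-j}\bar g_j$$
shows that each $p_k$ is within distance $C$ of a positive multiple of $q_K$. So $X_k$ is within $C\Lambda$ of $\tau_kq_K$, where $0=\tau_0<\dots<\tau_{K+1}$. It is then within $C\Lambda$ of $(\tau_k/\tau_{K+1})S$, which completes (c). Finally, (21) gives
$$\kappa_i\|S\|\ge26Rb^{-i}-7\sum_{k<i}\gamma_k,$$
and (d) follows.

*Proof of (e).* Let $\xi^*$ be the vector in the span of the $\xi_j$ with $\xi_1^T\xi^*=1$ and $\xi_j^T\xi^*=0$ for $j\ne1$. The eigenvalue bound gives $\|\xi^*\|\le1$. We have $q_0^T\xi^*=0$ and $q_k^T\xi^*=-b^{k-1}$ for $k\ge1$. Hence $\nu_0=e_2/16+b\xi^*$ satisfies $q_0^T\nu_0=1$ and $p_k^T\nu_0=0$ for $k\ge1$. Put
$$e^*=e_1+e_4-6\nu_0+a\xi^*.$$
Then $p_0^Te^*=0$ and $g_i^Te^*=1$ for $i\ge2$. For $k\ge1$, we have $p_k^Te^*=6+a\,p_k^T\xi^*$ with $p_k^T\xi^*\le-1$. Some $a\in(0,6]$ therefore gives $S^Te^*=0$.

*Proof of (f).* Since $S^T\xi^*\le-R/b^2$, we have $w^T\xi^*=\kappa_0\hat S^T\xi^*\le-c$. Thus $\|w\|\ge c$. Consider
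$$\nu=e_3+t_1e_2+t_2\nu_0+t_3e_4,$$
and choose the coefficients in turn.

- The condition $p_K^T\nu=0$ determines $t_1$, with $|t_1|\le Cb^{-K}$.
- The condition $S^T\nu=0$ then reads $t_1\sum_{k<K}\gamma_ke_2^Tp_k+bt_2=0$, so $|t_2|\le C$.
- The condition $\nu^Te^*=0$ determines $t_3$, with $|t_3|\le C$.

Thus $\nu\in W$, $\|\nu\|\le C$, $d_K^T\nu=0$ and $g_K^T\nu=Y$. Fix $Y$ as an absolute constant so large that $\|g_0\|^2\|\nu\|/Y\le\|w\|$. Adding a suitable multiple of $e_5$ to $\|g_0\|^2\nu/Y$ gives $w'$. $\square$

We next join the passes inside a set of diameter $O(R)$.

**Lemma 6.** *There are absolute constants $\eta_0,C_0>0$ with the following property. Let $0<\lambda\le1$, let $\lambda R\ge C_0\Lambda$, and let $P\ge1$ be an integer with $P\Lambda\le\eta_0\max\{R,\lambda^2R^2\}$. Then there is a function satisfying Assumption 1 with $(L,\ell,\Delta,D)$ replaced by $(C,8\lambda^2,CP\Lambda,CR)$. On it, there is a run of at least $cP\lambda R$ steps that satisfies (19) and $\|g_k\|\ge c$.*

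*Proof.* We choose $\eta_0$ small and then $C_0$ large. Put $K=\lfloor\eta_0\lambda R\rfloor$. Since $\ln R\le\ln(\lambda R)+\Lambda$, Lemma 5 applies, and its constants do not depend on $\eta_0$ or $C_0$. Set
$$H=\begin{cases}\sqrt2\,h\|e^*\|,&\lambda^2R\le1,\\0,&\lambda^2R>1.\end{cases}$$
Then $PH\le C\eta_0R\le\|S\|/4$. Define $\rho>0$ by $2\rho^2+H^2=\|S\|^2$.

*The polygonal path.* Let $V$ have the orthonormal basis $E_0,\dots,E_{P+2},E',E''$. Put $Z_0=\rho(E_0+E_1)$ and
$$Z_{m+1}-Z_m=\rho(E_{m+2}-E_m)-HE^{(m)}=:\|S\|\,t_m\qquad(0\le m\le P),$$
where $E^{(m)}=E'$ for even $m$ and $E^{(m)}=E''$ for odd $m$. The $t_m$ are unit vectors, and $t_m\perp t_{m+1}$. The vertices have norm at most $CR$ and mutual distances at least $\sqrt2\rho\ge12R$.

The component of $Z_j$ orthogonal to $E'$ and $E''$ is $\rho(E_j+E_{j+1})$. Hence, for $0\le j,m\le P$,
$$t_m^T(Z_j-Z_m)\ \begin{cases}=0,&j\in\{m-1,m\},\\ \ge(\rho^2-PH^2)/\|S\|\ge cR,&\text{otherwise.}\end{cases}\tag{22}$$
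For $m<P$, let $n_m$ be the normalized projection of $\bar E=(E'+E'')/\sqrt2$ onto $\{t_m,t_{m+1}\}^\perp$. Then $\|n_m-\bar E\|\le CH/R$, so
$$n_m^T(Z_j-Z_m)=-(j-m)H/\sqrt2+O(\Lambda).\tag{23}$$

*The run.* Choose an orthogonal map $J$ of $W$ with $Jw=w'$. Define linear isometries $U_m$ from the space of Lemma 5 into $V\oplus W$ by
$$U_m\hat S=t_m,\qquad U_me^*=\|e^*\|n_m,\qquad U_m|_W=J^m.$$
For $0\le m<P$, pass $m$ has the points $Z_m+U_mX_k$, the gradients $U_mg_k$ and the values $(P-m)h+f_k-f_0$, where $0\le k\le K$. Its last step ends at $Z_{m+1}$, with the value $(P-m-1)h$.

If $m+1<P$, the gradient at $Z_{m+1}$ is
$$U_{m+1}g_0=-\kappa_0t_{m+1}+U_mw'.$$
The vector $t_{m+1}$ is orthogonal to the range of $U_m$. By (f), this gradient is orthogonal to $U_md_K$, and its inner product with $U_mg_K$ equals its squared norm. The PRP parameter at $Z_{m+1}$ is therefore $0$. So the passes form a single run satisfying (19).

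*The interpolation inequalities.* Within one pass, these are given by (b). For different passes, fix $g=U_mg_i$ and define
$$\Phi_j=(m-j)h-g^T(Z_j-Z_m),\qquad 0\le j\le P.$$

Suppose first that $\lambda^2R\le1$. By (23),
$$\Phi_j=\kappa_i\,t_m^T(Z_j-Z_m)+(g_i^Te^*-1)(j-m)h+O(\Lambda).$$
We use (d), (e) and (22) in three cases.

- If $i\ge2$, the second term vanishes and the first is at least $-C\Lambda$.
- If $i\le1$ and $j\in\{m-1,m\}$, all terms are $O(\Lambda)$.
- Otherwise, the first term is at least $cR$, while the second is at least $-C\eta_0R$.

Thus $\Phi_j\ge-C\Lambda$ when $\eta_0$ is small.

Suppose next that $\lambda^2R>1$. Then $H=0$, and $n_m$ is orthogonal to all vertices. So
$$\Phi_j=\kappa_i\,t_m^T(Z_j-Z_m)+(m-j)h\ge-CP\Lambda\ge-C\eta_0\lambda^2R^2.$$

Let $x$ be the point carrying $g$, and let $x'$ belong to a pass $m'\ne m$. Denote their values by $f$ and $f'$. By (c), $x'$ is within $C\Lambda$ of the segment $[Z_{m'},Z_{m'+1}]$, and $|g^T(x-Z_m)|\le C\Lambda$. The values along a pass vary by at most $h$. Hence
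$$f'-f-g^T(x'-x)\ge\min\{\Phi_{m'},\Phi_{m'+1}\}-C\Lambda\ge-C\Lambda-C\eta_0\lambda^2R^2.$$
Property (c) also gives $\|x'-x\|\ge12R-C\eta_0R\ge R$. Since $\lambda R\ge C_0\Lambda$, our choice of constants yields
$$f'-f-g^T(x'-x)+\lambda^2\|x'-x\|^2\ge5.$$

All gradients are bounded by $C$, so Lemma 3 applies with an absolute $\tau$. The prescribed values lie in $[0,Ph]$, so the initial gap is at most $CP\Lambda$. The level set lies in a ball of radius $CR+C\sqrt{P\Lambda}\le CR$. The run has $P(K+1)-1\ge cP\lambda R$ steps. $\square$

### 4.4 Proof of Theorem 3

Choose an absolute constant $C_1\ge8$ so that each example $\hat f$ above satisfies Assumption 1 with the constants
$$(C_1,\ C_1\lambda^2,\ C_1\hat F,\ C_1\hat R)$$
and has gradient norms greater than $1/C_1$ along its run. For Lemma 4, we take $\hat F=\hat R=1/\mu$ and use the first $\lfloor1/\mu\rfloor$ steps. For Lemma 6, we take $\hat F=P\Lambda$ and write $\hat R$ for its parameter $R$.

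Runs of the algorithm are preserved by the scaling
$$f(x)=\frac{C_1^3\epsilon^2}{L}\,\hat f\Big(\frac{Lx}{C_1^2\epsilon}\Big).$$
The scaled gradient norms exceed $\epsilon$. The function $f$ satisfies Assumption 1 with the given $L,\ell,\Delta,D$ provided that
$$\hat F\le F/C_1^4,\qquad \hat R\le R/C_1^3.\tag{24}$$

Let $C_2$ be a large absolute constant. Suppose first that $\ell>0$, $F\ge C_2\Lambda$ and $\lambda R\ge C_2\Lambda$. Take $\hat R=R/C_1^3$ and $P=\lfloor c'F/\Lambda\rfloor$. Since $F\le R+\lambda^2R^2$, the hypotheses of Lemma 6 and (24) hold if $c'$ is small and then $C_2$ is large. We obtain $N\ge cF\lambda R/\Lambda$. As $\lambda R/\Lambda\ge1$, both assertions follow in this case.

In all other cases, $F\le(1+C_2)R$. Indeed, if $\ell=0$ or $\lambda R<C_2\Lambda$, then $\lambda^2R^2\le C_2R$. The remaining possibility is $F<C_2\Lambda\le\lambda R\le R$. So Lemma 4 with $1/\mu=F/(C_1^4(1+C_2))$ satisfies (24), and gives $N\ge cF$ when $F\ge C$. If in addition $\ell>0$ and $F\ge C_2\Lambda$, then $\lambda R/\Lambda<C_2$, and the second assertion follows as well. $\square$

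## 5 Conclusion

Under Assumption 1, the MDK algorithm reaches $\|g_k\|\le\epsilon$ within $O(F(1+\lambda R/\Lambda))$ iterations, for every choice of Wolfe steps and of $\psi_k\ge0$. For $\delta\le\frac14$ and unrestricted dimension, this is the exact worst-case order when $F\ge C\Lambda$. Under the same two restrictions and $F\ge C$, the exact order is $F$ when $\ell=0$ or when $F$ is below a small multiple of $\ln(1/\lambda)$, depending on $\delta$ and $\sigma$.

Taking $\psi_k=0$ gives the same conclusions for the Dai–Kou parameter truncated at zero. We have not determined the transition where $F$ is comparable to $\Lambda$, nor whether the nonconvex lower bound holds in a fixed dimension.
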